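\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\head}[1]{\par\medskip\textbf{#1}}

\begin{document}

\title{The Exact Average-Field Threshold for Strong Spatial Mixing of Two-State Spin Systems without Hard Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} We study two-state spin systems without hard constraints whose inverse temperatures vary from edge to edge in $[-J,J]$. Suppose that, along self-avoiding paths of a given length, the average degree is at most a real number $d>2$ and the average absolute external field (in the Ising form of the system) is at least $B\ge0$. We find an explicit $B^*(d,J)$ such that these assumptions force strong spatial mixing if and only if $B\ge B^*(d,J)$. The decay is exponential above the threshold. At the threshold it is $O(t^{-1/2})$ at distance $t$, which is optimal for integer $d$. This replaces Zhang's two sufficient conditions, on the temperature and on the field, by one sharp condition.

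We also prove a bound in terms of weighted self-avoiding paths. It gives strong spatial mixing on graphs of connective constant $\kappa$ whenever the vertex activities are at most the critical activity of the $\kappa$-ary tree, which is optimal for integer $\kappa$. When the inequalities are strict and the averages are taken over length $O(\log n)$, both results yield an FPTAS for the partition function.

\section{Introduction}
Many counting problems are $\#$P-hard \cite{Va79}, and many of them ask for the partition function of a spin system. By self-reducibility \cite{JVV86}, a partition function can be approximated once its conditional marginals can. Markov chains give randomized algorithms, as for the ferromagnetic Ising model \cite{JS93}. Weitz \cite{We06} and Bandyopadhyay and Gamarnik \cite{BG06} introduced a deterministic alternative, which truncates a recursion for the marginals. Its error is controlled by \emph{strong spatial mixing}: distant spins have little influence, whichever nearby spins are fixed.

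Mossel and Sly \cite{MS09} treated the ferromagnetic Ising model on graphs whose degrees are bounded only on average along paths. Zhang \cite{Zh08} considered all two-state systems without hard constraints on such graphs. For maximum average degree $d$, he proved strong spatial mixing when $(d-1)\tanh J<1$, and also when all external fields have one sign and exceed an explicit bound. He left the improvement of the field condition as an open problem.

Later work went in two directions. On graphs of bounded \emph{maximum} degree, Sinclair, Srivastava and Thurley \cite{SST14} and Li, Lu and Yin \cite{LLY13} reached the tree uniqueness threshold for antiferromagnetic systems with the same interaction on every edge. The result of \cite{SST14} allows the field to vary, provided it is above the critical value at every vertex. Beyond the threshold, approximation is hard \cite{SS14,GSV16}. For unbounded degrees, Sinclair, Srivastava, \v{S}tefankovi\v{c} and Yin \cite{SSSY17}, improving on \cite{SSY13}, replaced the degree by the connective constant $\kappa$ in the hard-core threshold. Li and Yang \cite{LY26} recently treated positive multi-spin interactions under a condition whose two-state form is $\kappa\tanh J<1$. This condition gains nothing from the field. Finally, for ferromagnets on a particular graph such as a lattice, the inequality of Ding, Song and Sun \cite{DSS23} gives more than degree bounds do. Our concern is the worst case over a class of graphs.

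In this paper we determine exactly how much field is needed on average, for every real $d>2$ and every $J>0$. Interactions and fields may have both signs, and the field may vanish at most of the vertices. For integer $d$ the answer is the critical field of the antiferromagnet on the $d$-regular tree, so none of these irregularities makes mixing harder. For other $d$ the answer comes from trees that mix two consecutive degrees. Our second theorem carries the connective constant result of \cite{SSSY17} over to inhomogeneous two-state systems without hard constraints. Both theorems include the critical case.

The proofs use Weitz's tree and the potential method of \cite{RSTVY13,SST14,LLY13}. Measuring errors in an $\ell_p$ norm adapted to the model is an idea of \cite{SSSY17}. Multiplying contraction factors along a path appears in \cite{Zh08}, and our summation at criticality follows the idea used by Pemantle and Peres \cite{PP10} in zero field. The new ingredient is the potential with density $e^{-s|x|}$, where $x$ is half the log-odds. Its contraction bound is exponential in the field and log-concave in the degree, so both can be averaged, and the bound is still attained on the extremal trees.

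Section II gives the definitions and the results, and Section III proves the mixing bounds. Section IV describes the FPTAS and Section V lists what remains open. Two calculus lemmas are proved in the Appendix.

\section{Preliminaries and Main Results}
\subsection{Two-State Spin Systems}
Let $G=(V,E)$ be a simple graph on $V=\{1,\dots,n\}$ without isolated vertices, and let $\delta_v$ be the degree of $v$. A \emph{system} on $G$ is a distribution on $\{\pm1\}^V$ of the form
\[
P_G(X=\sigma)=\frac{e^{\sum_{(i,j)\in E}\beta_{ij}(\sigma_i,\sigma_j)+\sum_i h_i(\sigma_i)}}{Z(G)},
\]
where $Z(G)$ is the partition function. All values of $\beta_{ij}$ and $h_i$ are finite, that is, there are no hard constraints. Up to additive constants we can write, in a unique way,
\[
\beta_{ij}(\sigma_i,\sigma_j)=J_{ij}\sigma_i\sigma_j+\omega_{ij}\sigma_i+\omega_{ji}\sigma_j
\]
and $h_i(\sigma_i)=B_i\sigma_i$. The system is thus an Ising model with inverse temperatures $J_{ij}$ and fields
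\[
H_i=B_i+\sum_{j\sim i}\omega_{ij}.
\]
Throughout, $J>0$ and \emph{all systems satisfy $|J_{ij}|\le J$}. Put
\[
\lambda_i=e^{2\sum_{j\sim i}|J_{ij}|-2|H_i|},\qquad
\eta_{ij}=\frac{1-e^{-4|J_{ij}|}}{1-e^{-4J}}\le1 .
\]
We call $\lambda_i$ the \emph{activity} of $i$. It equals the odds of the spin opposed to $H_i$, maximized over the spins of the neighbors.

\subsection{Definitions and Notations}
All paths are self-avoiding, and $L$ is a positive integer. In \cite{Zh08}, $L=a\log n$.

\head{Definition 2.1} (Path Averages) The \emph{maximum average degree} $\Delta(G,L)$ is the maximum of $\frac1L\sum_{i=1}^l\delta_{v_i}$ over paths $v_0,\dots,v_l$ with $l\le L$. The \emph{minimum average field} $\bar H(L)$ is the minimum of $\frac1L\sum_{i=1}^L|H_{v_i}|$ over paths $v_0,\dots,v_L$, or $+\infty$ if there is no such path.

\head{Definition 2.2} (Growth) For $\kappa,K\ge1$, the graph has \emph{growth} $(\kappa,K,L)$ if, for all $v$ and all $l\ge L$, at most $K\delta_v\kappa^l$ paths with length in $[1,l+1]$ start at $v$.

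A family of connective constant at most $\kappa$ in the sense of \cite{SSY13} has this property with $K=O(1)$ and $L=O(\log n)$. For $\kappa>d>1$, so does the random graph $G(n,d/n)$ with high probability \cite{SSY13}.

\head{Definition 2.3} (Strong Spatial Mixing) For an integer $t\ge1$, let $I(v,t)$ be the maximum of
\[
\big|\log P_G(X_v=+|\sigma_\Lambda)-\log P_G(X_v=+|\sigma'_\Lambda)\big|
\]
over all $\Lambda\subseteq V\setminus\{v\}$ and all configurations $\sigma_\Lambda,\sigma'_\Lambda$ that agree at distance less than $t$ from $v$. A class of systems exhibits strong spatial mixing if $I(v,t)\le\delta_vf(t)$ throughout the class, where $f(t)\to0$. This is the logarithmic form used in \cite{Zh08}, and it implies the additive form.

\head{Definition 2.4} (Self-Avoiding Tree) Given $\sigma_\Lambda$ and $v\notin\Lambda$, let $T_{saw(v)}$ be the tree of non-backtracking walks from $v$, each stopped when it first enters $\Lambda$ or closes a cycle. A walk is regarded as a copy of its last vertex, and copies of vertices and edges inherit their weights from $G$. Copies of vertices of $\Lambda$ are fixed according to $\sigma_\Lambda$.

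\head{Proposition 2.1} (Weitz \cite{We06}; see also \cite[Proposition 2.1]{Zh08}) \emph{The cycle-closing leaves can be fixed to spins that do not depend on $\sigma_\Lambda$ in such a way that the root of $T_{saw(v)}$ has spin $+$ with probability $P_G(X_v=+|\sigma_\Lambda)$.}

\subsection{Main Results}
Let $\phi_j(x)=\artanh(\tanh j\tanh x)$ and $\phi=\phi_J$. Then
\begin{equation}\label{eq:der}
\phi_j'(x)=\frac{\sinh2j}{\cosh2x+\cosh2j},
\end{equation}
so $\phi'$ decreases from $\tanh J$ to $0$ on $[0,\infty)$. For real $\kappa\ge\coth J$, let $x_c\ge0$ solve $\kappa\phi'(x_c)=1$, and put $B_c(\kappa,J)=x_c+\kappa\phi(x_c)$. Explicitly,
\begin{align*}
B_c(\kappa,J)={}&\tfrac12\arcosh(\kappa\sinh2J-\cosh2J)\\
&+\tfrac\kappa2\arcosh(\cosh2J-\kappa^{-1}\sinh2J).
\end{align*}
For integer $\kappa$ this is the critical field of the antiferromagnet on the $\kappa$-ary tree \cite{Ge88,SST14}.

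For real $d>2$ let $k_1=\lfloor d\rfloor-1$, $k_2=\lfloor d\rfloor$, $\pi_2=d-\lfloor d\rfloor$ and $\pi_1=1-\pi_2$. Define
\begin{equation}\label{eq:obj}
B^*(d,J)=\sup\sum_{i=1}^2\pi_i\big(x_i+k_i\phi(x_i)\big),
\end{equation}
where the supremum is over real $x_1,x_2\ge0$ with
\begin{equation}\label{eq:con}
\sum_{i=1}^2\pi_i\log\big(k_i\phi'(x_i)\big)\ge0 .
\end{equation}
Let $k_*=k_1^{\pi_1}k_2^{\pi_2}\le d-1$. Then $B^*=-\infty$ if $k_*\tanh J<1$, and $B^*=0$ if $k_*\tanh J=1$. If $d$ is an integer and $(d-1)\tanh J\ge1$, then $B^*(d,J)=B_c(d-1,J)$.

\head{Theorem 2.1} \emph{Let $d>2$, $J>0$ and $B\ge0$ be real, and consider systems with $|J_{ij}|\le J$ and
\begin{equation}\label{eq:hyp}
\Delta(G,L)\le d,\qquad \bar H(L)\ge B.
\end{equation}}

\emph{(a) If $B\ge B^*(d,J)$, then for every $L$ all such systems satisfy
\begin{equation}\label{eq:decay}
I(v,t)\le C\delta_v\min\big\{\rho^{\,t-L},\sqrt{L/t}\big\}.
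\end{equation}
Here $C$ and $\rho\in(0,1]$ depend only on $d,J,B$, and $\rho<1$ if $B>B^*(d,J)$.}

\emph{(b) If $B<B^*(d,J)$, strong spatial mixing fails. There are $L_0$, $c>0$ and Ising models on trees of arbitrarily large height $t$ that satisfy \eqref{eq:hyp} for all $L\ge L_0$, and in which changing all leaves from $+$ to $-$ changes the root marginal by at least $c$.}

\emph{(c) If $d$ is an integer and $B=B^*(d,J)$, there are such trees with $L_0=1$ for which the change is at least $ct^{-1/2}$.}

\medskip
Remark: When $(d-1)\tanh J<1$ we may take $B=0$, which recovers the mixing statement of \cite[Theorem 2.1]{Zh08}. For a comparison of field conditions, take an Ising model with $d=4$ and $J=1/2$. Theorem 2.2 of \cite{Zh08} asks for fields of one sign and of size about $2.29$ at every vertex. Theorem 2.1 asks for an average absolute field of about $1.47$, and no smaller value suffices.

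\medskip
The second theorem makes no assumption on degrees. For $\kappa\ge\coth J$ and $x_c$ as above, put
\begin{gather*}
\lambda_c=\lambda_c(\kappa,J)=e^{2(\kappa+1)J-2B_c(\kappa,J)},\\
s=\frac{\sinh2x_c}{\cosh2x_c+\cosh2J},\\
1/p=1-s\kappa\big(J-\phi(x_c)\big),\qquad r=ps/2 .
\end{gather*}
We shall see that $1\le p<\infty$. With the convention $0^0=1$, define
\[
A_l(v)=\frac1{\delta_v\kappa^l}\sum_{v_0,\dots,v_{l+1}}\ \prod_{i=1}^l
\Big(\frac{\eta_{v_{i-1}v_i}\lambda_{v_i}}{\lambda_c}\Big)^{r},
\]
where the sum is over paths with $v_0=v$. Thus $A_0(v)=1$.

\head{Theorem 2.2} \emph{For every $J>0$ and real $\kappa\ge\coth J$ there is $C$ such that every system with $|J_{ij}|\le J$, on any graph, satisfies
\[
I(v,t)\le C\delta_v\Big(\sum_{l=0}^{t-1}A_l(v)^{-2/p}\Big)^{-1/2}.
\]
The right side is read as $0$ if one of these $A_l(v)$ vanishes.}

\head{Corollary 2.1} \emph{Let $G$ have growth $(\kappa,K,L)$. In each of the following cases \eqref{eq:decay} holds with $CK$ in place of $C$, where $C$ and $\rho$ do not depend on $G$, $K$ or $L$.}

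\emph{(i) $\kappa\tanh J\le1$ and the fields are arbitrary. Here $\rho=\kappa\tanh J$.}

\emph{(ii) $\kappa\tanh J>1$, and $\lambda_{v_1}\cdots\lambda_{v_L}\le\lambda^L$ on every path $v_0,\dots,v_L$, where $0<\lambda\le\lambda_c(\kappa,J)$. Here $\rho=(\lambda/\lambda_c)^{s/2}$.}

\emph{(iii) Every edge has weight $\theta_+$ on $(+,+)$, $\theta_-$ on $(-,-)$ and $1$ otherwise, where $\theta_-\ge1$ and $\theta_+\theta_-=e^{-4J}$. Every vertex has $e^{2B_i}=\mu$. Moreover $\kappa\tanh J>1$, and $\mu\theta_-^{-k-1}<\lambda_c(k,J)$ for all real $k\in[\coth J,\kappa]$. Here $\rho<1$.}

\medskip
Remark: Case (i) with strict inequality is known \cite[Theorem 3.1]{Zh08}; see also \cite{LY26}. Case (ii) is optimal for integer $\kappa$, by the trees of Theorem 2.1(b) with $d=\kappa+1$. As $J\to\infty$, $\lambda_c$ tends to $\kappa^\kappa/(\kappa-1)^{\kappa+1}$, the hard-core bound of \cite{SSSY17}. The condition in (iii) is a one-sided version, for real degrees, of the uniqueness condition of \cite{LLY13}.

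Activities cannot be replaced by fields in (ii). Take a complete $\kappa$-ary tree with $\kappa\tanh J>1$, attach $N$ new leaves to every vertex, and let $J_{ij}=-J$ and $H_i=NJ$. The connective constant is still at most $\kappa$, but fixing the new leaves to $+$ cancels the field.

\medskip
To compare with \cite{Zh08} for general interactions, take $J=\max|J_{ij}|$ and $B_{\min}=\min_iB_i$. The parameters $\alpha_{\max}$ and $\gamma$ of that paper are
\[
\alpha=2\max(|J_{ij}|-\omega_{ij}),\quad
\gamma=2\max e^{2|\omega_{ij}|}\sinh2|J_{ij}|,
\]
with maxima over ordered pairs of neighbors.

\head{Corollary 2.2} \emph{Let $\Delta(G,L)\le d$, $\kappa=d-1\ge\coth J$ and $\alpha\ge0$. Then \eqref{eq:decay} holds, with $C$ and $\rho<1$ depending only on $d,J,\alpha,\gamma,B_{\min}$, provided that
\[
B_{\min}>\frac{\kappa\alpha}2+\frac12\log\frac{\gamma}{2\sinh2J}+B_c(\kappa,J)-\kappa J .
\]
The right side is strictly smaller than the bound
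$\frac{\kappa\alpha}2+\log\frac{\sqrt{\gamma\kappa}+\sqrt{\gamma\kappa-4}}2$
of \cite[Theorem 2.2]{Zh08}.}

\medskip
Remark: The proof in \cite{Zh08} also uses $\alpha\ge0$, when it replaces degrees by their upper bound. The statement for negative fields follows by exchanging the two spins.

\head{Theorem 2.3} \emph{Fix $a>0$, and fix the parameters other than $K$ and $L$ in Theorem 2.1(a), Corollary 2.1 or Corollary 2.2 so that $\rho<1$. There is an FPTAS for $Z(G)$ on the systems with rational weights $e^{\beta_{ij}}$, $e^{h_i}$ that satisfy the corresponding hypotheses with $L\le a\log n$ and $K\le n^a$.}

\medskip
Remark: An FPTAS is a deterministic algorithm with relative error $\epsilon$ and running time polynomial in the input size and $1/\epsilon$. For integer $d\ge3$ and $0\le B<B^*(d,J)$, the antiferromagnet with field $B$ is in the non-uniqueness region of the $d$-regular tree. It then has no FPRAS on $d$-regular graphs unless $\mathrm{NP}=\mathrm{RP}$ \cite{SS14,GSV16}. So for integer $d$ the threshold $B^*$ is also computational.

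\section{Proofs}
We may assume that no $J_{ij}$ is zero. Indeed, perturbing the $J_{ij}$ within $[-J,J]$ while keeping the $H_i$ preserves \eqref{eq:hyp}, and both sides of the inequality in Theorem 2.2 are continuous.

Fix $v$, $t$ and two configurations as in Definition 2.3. For a vertex $u$ of $T_{saw(v)}$, let $x_u$ and $x'_u$ be half the log-odds of spin $+$ at $u$ in the subtree below $u$, under the two configurations. Fixed vertices have values $\pm\infty$. Summing over the spins of the children $i$ of a free vertex $u$ gives
\begin{equation}\label{eq:rec}
x_u=H_u+\sum_i\phi_{J_{ui}}(x_i),
\end{equation}
and likewise for $x'$. A free vertex $u$ other than the root has $\delta_u-1$ children.

We use only two facts about $x$ and $x'$. They satisfy \eqref{eq:rec} at the free vertices of depth less than $t$. They agree at the fixed vertices of depth less than $t$ and at all cycle-closing leaves.

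Let $s\in[0,1]$, for now a free parameter. For $0<j\le J$ define
\[
\Phi_j(x)=
\begin{cases}
\big(\frac{\sinh2j}{\sinh2J}\big)^{s/2}e^{-s|x|},& s>0,\\[2pt]
\phi_j'(x),& s=0.
\end{cases}
\]
If $u$ is joined to its parent by an edge with inverse temperature $\pm j$, we measure the error at $u$ by
\[
D_u=\Big|\int_{x_u}^{x'_u}\Phi_j(x)\,dx\Big| .
\]
We have $\Phi_j\le1$ and $D_u\le M$, where $M=2/s$ if $s>0$ and $M=2J$ if $s=0$. The next two lemmas are proved in the Appendix.

\head{Lemma 3.1} \emph{Let $s>0$, and for $0<b\le J$ put
\[
q(b)=\frac{2\sinh^{1-s/2}(b)\,\sinh^{1+s/2}(2J-b)}{\sinh2J}.
\]}

\emph{(i) For $0<j\le J$ and real $x$,
\[
\phi_j'(x)\le q\big(j-|\phi_j(x)|\big)\,\Phi_j(x),
\]
with equality if $j=J$.}

\emph{(ii) The function $\chi(b)=bq'(b)/q(b)$ is strictly decreasing and less than $1$. Hence $q(b)\le q(\hat b)(b/\hat b)^{\chi(\hat b)}$ for all $b,\hat b\in(0,J]$.}

\head{Lemma 3.2} \emph{For real $k\ge1$ let
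\[
g_s(k)=\max_{x\ge0}\big\{\log(k\phi'(x))+s(x+k\phi(x))\big\}.
\]}

\emph{(i) The maximizer $x_s(k)$ is the unique solution $x\ge0$ of
\begin{equation}\label{eq:stat}
\frac{2\sinh2x}{\cosh2x+\cosh2J}=s\big(1+k\phi'(x)\big).
\end{equation}
It is continuous in $s$ and vanishes at $s=0$.}

\emph{(ii) Put $\hat b=J-\phi(x_s(k))$ and $\nu=\nu_s(k)=sk\hat b$. If $s>0$, then $\nu=\chi(\hat b)$, $0<\nu_s(1)\le\nu<1$, and
\[
e^{g_s(k)-skJ}=kq(\hat b)e^{-\nu}.
\]}

\emph{(iii) The function $g_s$ is increasing and concave.}

\medskip
The function $q$ is bounded, and $x\mapsto-\log(1+e^{-2x})$ is $2$-Lipschitz. By \eqref{eq:rec} and Lemma 3.1(i), or directly when $s=0$, the difference in Definition 2.3 is therefore at most
\begin{equation}\label{eq:root}
2|x_v-x'_v|\le C_0\sum_{i\text{ child of }v}D_i,
\end{equation}
where $C_0$ depends only on $s$ and $J$.

We now come to the main estimate. Its parameter $k$ need not be the number of children.

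\head{Lemma 3.3} \emph{There is $c>0$, depending only on $s$ and $J$, with the following property. Let $u$ be a free vertex of depth less than $t$, with parent $u^-$ and children indexed by $i$. Let $k\ge1$ be real and $p=1/(1-\nu_s(k))$. Then $D_u(1+cD_u^2)\le R$, where
\[
R=e^{g_s(k)-s(k+1)J}(\eta_{u^-u}\lambda_u)^{s/2}\Big(\frac1k\sum_iD_i^p\Big)^{1/p}.
\]}

\head{Proof:} If all $D_i$ vanish, so does $D_u$. Assume otherwise, and write $j=|J_{u^-u}|$ and $j_i=|J_{ui}|$. For $\tau\in[0,1]$ let $y_i(\tau)$ run from $x_i$ to $x'_i$ in such a way that $\int_0^{y_i(\tau)}\Phi_{j_i}$ is affine in $\tau$. If $D_i=0$, then $y_i$ is constant, possibly infinite. If $D_i>0$, then $y_i$ is finite and $C^1$ on $(0,1)$, and $\Phi_{j_i}(y_i)|\dot y_i|=D_i$. The function
\[
y=H_u+\sum_i\phi_{J_{ui}}(y_i)
\]
runs continuously from $x_u$ to $x'_u$. We claim that on $(0,1)$
\begin{equation}\label{eq:claim}
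\big(1+c_1\min\{1,(|y|-y_*)^2\}\big)\,\Phi_j(y)\,|\dot y|\le R,
\end{equation}
where $c_1=c_1(s,J)>0$ and $y_*$ does not depend on $\tau$.

Case 1. $s=0$. Here $p=1$ and $R=\tanh J\sum_iD_i$. We have $|\dot y|\le\sum_iD_i$, and by \eqref{eq:der},
\[
\Phi_j(y)=\frac{\tanh j}{1+\sinh^2y/\cosh^2j}\le\frac{\tanh J}{1+y^2/\cosh^2J}.
\]
This gives \eqref{eq:claim} with $y_*=0$.

Case 2. $s>0$. Let $\hat b$ and $\nu$ be as in Lemma 3.2, and put
\begin{gather*}
b_i=j_i-|\phi_{j_i}(y_i)|\ge0,\qquad m=|H_u|-\sum_ij_i,\\
z=\frac{|y|-m}{k\hat b}.
\end{gather*}
The triangle inequality gives $|y|\ge m+\sum_ib_i$, so $kz\ge\sum_ib_i/\hat b>0$. By Lemma 3.1 and H\"older's inequality with exponents $1/\nu$ and $p$,
\begin{align*}
|\dot y|&\le q(\hat b)\sum_i(b_i/\hat b)^\nu D_i
\le q(\hat b)(kz)^\nu\Big(\sum_iD_i^p\Big)^{1/p}\\
&=kq(\hat b)\,z^\nu\Big(\frac1k\sum_iD_i^p\Big)^{1/p}.
\end{align*}
Next, $\lambda_u=e^{2j-2m}$, $\sinh2j/\sinh2J=\eta_{u^-u}e^{2j-2J}$ and $s|y|=sm+\nu z$. Hence
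\[
\Phi_j(y)=(\eta_{u^-u}\lambda_u)^{s/2}e^{-sJ}e^{-\nu z}.
\]
Multiplying and using Lemma 3.2(ii), we get
\[
\Phi_j(y)|\dot y|\le R\,e^{-\nu(z-1-\log z)}.
\]
The function $z-1-\log z$ has its minimum $0$ at $z=1$, has second derivative at least $1/4$ on $(0,2]$, and increases afterwards. It is therefore at least $\frac18\min\{1,(z-1)^2\}$. With $y_*=m+k\hat b$ we have $z-1=s(|y|-y_*)/\nu$. Since $\nu_s(1)\le\nu<1$, \eqref{eq:claim} follows with $c_1=\nu_s(1)s^2/8$.

In both cases, let $U$ be the interval between $x_u$ and $x'_u$. Integrating \eqref{eq:claim} over $\tau$ gives
\[
R\ge D_u+c_1\int_U\min\{1,(|y|-y_*)^2\}\,\Phi_j(y)\,dy.
\]
The set where $\big||y|-y_*\big|\le D_u/8$ has length at most $D_u/2$. As $\Phi_j\le1$, the rest of $U$ carries at least half of $\int_U\Phi_j=D_u$. Thus
\[
R\ge D_u+\tfrac12c_1D_u\min\{1,D_u^2/64\},
\]
and the lemma follows from $D_u\le M$. \hfill$\Box$

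\medskip
The term $cD_u^2$ gives the decay at criticality, through the following lemma.

\head{Lemma 3.4} \emph{Let $a_0,\dots,a_{t-1}>0$, and put $S=(\sum_{l<t}a_l^{-2})^{-1/2}$.}

\emph{(i) Suppose that $0<Y_l\le Ma_l$ for $l\le t-1$, and that $Y_{l+1}^2\ge Y_l^2(1+cY_l^2/a_l^2)$ for $l\le t-2$. Then $Y_0\le(M^2+1/c)^{1/2}S$.}

\emph{(ii) If $0<\rho\le1$ and $a_l\le K\rho^l$ whenever $L$ divides $l$, then $S\le K\min\{\rho^{\,t-L},\sqrt{L/t}\}$.}

\head{Proof:} For $l\le t-2$,
\[
Y_l^{-2}-Y_{l+1}^{-2}\ge\frac{ca_l^{-2}}{1+cY_l^2/a_l^2}\ge\frac{a_l^{-2}}{M^2+1/c}.
\]
Also $Y_{t-1}^{-2}\ge M^{-2}a_{t-1}^{-2}$. Adding these inequalities gives (i). For (ii), note that $[0,t-1]$ contains at least $t/L$ multiples of $L$, and the largest is at least $t-L$. \hfill$\Box$

\head{Proof of Theorem 2.1:} (a) Put $\bar g_s=\pi_1g_s(k_1)+\pi_2g_s(k_2)$. We first choose $s$ so that $\rho=e^{\bar g_s-sB}$ is at most $1$, and is less than $1$ if $B>B^*$.

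Let $F(s)$ and $Q(s)$ be the sums in \eqref{eq:con} and \eqref{eq:obj}, respectively, at $x_i=x_s(k_i)$. They are continuous, and $\bar g_s=F(s)+sQ(s)$. Moreover $Q(0)=0$ and $F(s)\le F(0)=\log(k_*\tanh J)$. The left side of \eqref{eq:stat} is less than $2$, so $F(1)<0$.
\begin{itemize}
\item If $F(0)<0$, take $s=0$.
\item If $F(0)=0$, then $B^*=0$. Take $s=0$ if $B=0$. Otherwise take $s>0$ so small that $Q(s)<B$.
\item If $F(0)>0$, take $s\in(0,1)$ with $F(s)=0$. Then \eqref{eq:con} holds, so $\bar g_s=sQ(s)\le sB^*$.
\end{itemize}

Let $v_0=v$, and let $v_{l+1}$ be a child of $v_l$ with the largest error. By \eqref{eq:root} we may assume $D_{v_1}>0$. A vertex of depth less than $t$ with positive error is free and has a child with positive error. So $v_1,\dots,v_t$ exist and have positive errors, and $v_0,\dots,v_{t-1}$ is a path of $G$.

For $1\le l<t$ apply Lemma 3.3 to $u=v_l$ with $k=\delta_u-1$. The power mean in $R$ is at most $D_{v_{l+1}}$, and $\eta_{u^-u}\lambda_u\le e^{2(k+1)J-2|H_u|}$. Hence
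\begin{gather*}
D_{v_l}(1+cD_{v_l}^2)\le w_lD_{v_{l+1}},\\
w_l=\exp\big(g_s(\delta_{v_l}-1)-s|H_{v_l}|\big).
\end{gather*}
Thus Lemma 3.4(i) applies to $a_l=w_1\cdots w_l$ and $Y_l=a_lD_{v_{l+1}}$.

No integer lies strictly between $k_1$ and $k_2$. By concavity, every integer $k\ge1$ therefore satisfies
\[
g_s(k)\le\bar g_s+\big(g_s(k_2)-g_s(k_1)\big)(k+1-d),
\]
and the slope is nonnegative. If $L$ divides $l$, cut $v_0,\dots,v_l$ into paths of length $L$. Then \eqref{eq:hyp} gives $a_l\le\rho^l$. Now \eqref{eq:decay} follows from Lemma 3.4 and \eqref{eq:root}.

(b) Choose $x_1,x_2$ that satisfy \eqref{eq:con} and make the sum in \eqref{eq:obj} larger than $B$. As $B\ge0$, some $x_i$ with $\pi_i>0$ is positive. Decreasing it slightly makes \eqref{eq:con} strict and keeps the sum above $B$. If $d$ is not an integer, also decrease $\pi_2$ to a nearby rational number, keeping $\pi_1+\pi_2=1$ and both strict inequalities.

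Let $(m_l,y_l)_{l\ge0}$ be a sequence of even period $N$ that takes the value $(k_i,x_i)$ with frequency $\pi_i$. For a multiple $t$ of $N$, take the tree of height $t$ in which each vertex of depth $l<t$ has $m_{l+1}$ children. Give every edge the inverse temperature $-J$, and every vertex of depth $l\le t$ the field $y_l+m_{l+1}\phi(y_{l+1})\ge0$.

Over a period, the mean field exceeds $B$. The mean of $m_l+1$ is less than $d$, unless $d$ is an integer, in which case all degrees are at most $d$. A path consists of at most two vertical pieces, so all but $O(N)$ of its vertices can be grouped into full periods. Hence \eqref{eq:hyp} holds for all $L\ge L_0$, with $L_0$ independent of $t$.

When all leaves have the same spin, \eqref{eq:rec} sends the value $x$ at depth $l+1$ to
\[
y_l+m_{l+1}\big(\phi(y_{l+1})-\phi(x)\big)
\]
at depth $l$. Let $f$ be the composition of these maps over one period. It is increasing because $N$ is even. It fixes $y_0$, and
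\[
f'(y_0)=\prod_{l=1}^Nm_l\phi'(y_l)>1 .
\]
So $f(y_0+\epsilon)\ge y_0+\epsilon$ for some $\epsilon>0$. By monotonicity, the root value is at least $y_0+\epsilon$ under $+$ leaves and at most $y_0$ under $-$ leaves, for every such $t$.

(c) Use the same trees with $N=2$, $m_l=d-1$ and $y_l=x_c$, where $\kappa=d-1$. All fields equal $B$, so \eqref{eq:hyp} holds for every $L$. Now $f=\psi\circ\psi$, where $\psi(x)=B-\kappa\phi(x)$ fixes $x_c$ and $\psi'(x_c)=-1$. The chain rule gives $f'(x_c)=1$ and $f''(x_c)=0$. Hence there are $C,\epsilon_0>0$ with
\[
f(x_c+\epsilon)\ge x_c+(\epsilon^{-2}+C)^{-1/2}\qquad(0<\epsilon\le\epsilon_0).
\]
By induction the root value under $+$ leaves is at least $x_c+(\epsilon_0^{-2}+Ct/2)^{-1/2}$. Under $-$ leaves it is at most $x_c$. \hfill$\Box$

\medskip
For Theorem 2.2 we use the same $k$ at every vertex, and we sum over all paths.

\head{Proof of Theorem 2.2:} Take $s$ as defined before the theorem, and $k=\kappa$. Then $x_c$ solves \eqref{eq:stat}. So $g_s(\kappa)=sB_c(\kappa,J)$, and the exponent $p$ of the theorem is that of Lemma 3.3. In particular $1\le p<\infty$. Raising the inequality of Lemma 3.3 to the power $p$ gives
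\begin{equation}\label{eq:lp}
D_u^p(1+cD_u^2)\le\frac1\kappa\Big(\frac{\eta_{u^-u}\lambda_u}{\lambda_c}\Big)^r\sum_iD_i^p .
\end{equation}
This also holds at fixed vertices of depth less than $t$, where $D_u=0$.

The vertices $u$ of depth $l+1$ that do not close a cycle correspond to distinct paths of $G$. Let $W_u$ be the contribution of the path of $u$ to $A_l(v)$. Summing over these $u$, put
\[
Y_l=\Big(\sum_uW_uD_u^p\Big)^{1/p},\qquad a_l=A_l(v)^{1/p}.
\]
Then $\sum_uW_u\le a_l^p$ and $Y_l\le Ma_l$. By the power mean inequality, the sum in \eqref{eq:root} is at most $\delta_vY_0$. We may thus assume $Y_0>0$.

Cycle-closing leaves have error zero. For $l\le t-2$, \eqref{eq:lp} and H\"older's inequality give
\[
Y_{l+1}^p\ge Y_l^p+c\sum_uW_uD_u^{p+2}\ge Y_l^p\big(1+cY_l^2/a_l^2\big).
\]
In particular all $Y_l$ and $a_l$ with $l<t$ are positive. There is $c'>0$ such that $(1+c\epsilon)^{2/p}\ge1+c'\epsilon$ on $[0,M^2]$. Lemma 3.4(i), with $c'$ in place of $c$, finishes the proof. \hfill$\Box$

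\medskip
For the corollaries it suffices, by Lemma 3.4(ii), to show $A_l(v)\le K\rho^{pl}$ whenever $L$ divides $l$. We shall use
\begin{equation}\label{eq:walk}
\sum_{v=v_0,\dots,v_{l+1}}\ \prod_{i=1}^l\frac1{\delta_{v_i}-1}\le\delta_v .
\end{equation}
This holds because each term, divided by $\delta_v$, is the probability that a non-backtracking random walk follows the given path.

\head{Proof of Corollary 2.1:} For (i), apply Theorem 2.2 with $\coth J$ in place of $\kappa$. Then $r=0$, $p=1$ and $A_l(v)\le K(\kappa\tanh J)^l$. For (ii), apply it with $\kappa$, which gives $A_l(v)\le K(\lambda/\lambda_c)^{rl}$.

In (iii) we have $2H_u=\log\mu+\frac12\delta_u\log(\theta_+/\theta_-)$, so
\[
\lambda_u\le e^{2\delta_uJ+2H_u}=\mu\theta_-^{-\delta_u}.
\]
Let $r(k)$ be the exponent $r$ with $k$ in place of $\kappa$, and let $\zeta(k)=kr(k)\log\theta_-\ge0$. This function is continuous and vanishes at $\coth J$. Take $k=\kappa$ if $\zeta(\kappa)\le1$. Otherwise take $k\in(\coth J,\kappa)$ with $\zeta(k)=1$. Apply Theorem 2.2 with this $k$, and note that $r>0$.

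Since $\log y\le y-1$, we have $\theta_-^{-r(m-k)}\le(k/m)^\zeta$ for $m\ge1$. Put $\rho_1=\mu\theta_-^{-k-1}/\lambda_c(k,J)<1$. By H\"older's inequality, \eqref{eq:walk} and the growth assumption,
\begin{align*}
A_l(v)&\le\frac{\rho_1^{rl}}{\delta_vk^l}\sum_{v_0,\dots,v_{l+1}}\prod_{i=1}^l\Big(\frac k{\delta_{v_i}-1}\Big)^\zeta\\
&\le\rho_1^{rl}\big(K\kappa^l/k^l\big)^{1-\zeta}\le K\rho_1^{rl}.
\end{align*}
The last step holds because $k=\kappa$ or $\zeta=1$. \hfill$\Box$

\head{Proof of Corollary 2.2:} The hypothesis on $B_{\min}$ is strict and continuous in $d$. To prove the decay we may therefore increase $d$ slightly, so that $\kappa>\coth J$ and $r>0$. For neighbors $u,w$ we have
\[
\lambda_u\le\exp\Big(2\sum_{i\sim u}(|J_{ui}|-\omega_{ui})-2B_{\min}\Big)
\]
and $(1-e^{-4|J_{uw}|})e^{2|J_{uw}|-2\omega_{uw}}\le\gamma$. Hence
\[
\eta_{wu}\lambda_u\le\frac{\gamma}{1-e^{-4J}}\,e^{(\delta_u-1)\alpha-2B_{\min}} .
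\]
Let $\lambda$ be the right side with $\kappa$ in place of $\delta_u-1$. The hypothesis says exactly that $\lambda<\lambda_c$.

If $L$ divides $l$, then $\sum_{i=1}^l(\delta_{v_i}-1)\le\kappa l$ on every path. By the arithmetic-geometric mean inequality and \eqref{eq:walk}, at most $\delta_v\kappa^l$ paths of length $l+1$ start at $v$. As $\alpha\ge0$, we get $A_l(v)\le(\lambda/\lambda_c)^{rl}$.

For the comparison, put $\gamma_0=2\sinh2J$. Then $\gamma\ge\gamma_0>4/\kappa$, so
\begin{align*}
&\log\frac{\sqrt{\gamma\kappa}+\sqrt{\gamma\kappa-4}}2-\frac12\log\frac\gamma{\gamma_0}\\
&\qquad\ge\log\frac{\sqrt{\gamma_0\kappa}+\sqrt{\gamma_0\kappa-4}}2\\
&\qquad=\tfrac12\arcosh(\kappa\sinh2J-1)>x_c .
\end{align*}
Finally $x_c>B_c(\kappa,J)-\kappa J$, because $\phi<J$. \hfill$\Box$

\section{Approximating Partition Function}
The algorithm is that of Weitz \cite{We06}. Let
\[
p_j=P_G(X_j=+\,|\,X_1=\dots=X_{j-1}=+),
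\]
and let $Z_+$ be the weight of the configuration in which all spins are $+$. Then $Z(G)=Z_+/\prod_jp_j$.

\head{Algorithm for $Z(G)$}

\smallskip\noindent
\textbf{Input:} a system on $G$ and a precision $\epsilon\in(0,1)$.

\noindent
For $j=1,\dots,n$: build $T_{saw(j)}$ down to depth $t$, with the vertices $1,\dots,j-1$ fixed to $+$. Fix the free vertices of depth $t$ to $+$, and compute the root marginal $\widehat p_j$ exactly.

\noindent
\textbf{Output:} $\widehat Z=Z_+/\prod_j\widehat p_j$.

\head{Proof of Theorem 2.3:} The values on the full tree and on the truncated tree satisfy the two facts stated after \eqref{eq:rec}. The proofs in Section III therefore give
\[
|\log\widehat p_j-\log p_j|\le Cn^{a+1}\rho^{\,t-a\log n}.
\]
For some $t=O(\log(n/\epsilon))$ this is at most $\epsilon/(2n)$, and then $1-\epsilon\le\widehat Z/Z(G)\le1+\epsilon$.

It remains to bound the size of the truncated trees. If $\Delta(G,L)\le d$, then $\prod_{i=1}^l(\delta_{v_i}-1)\le e^{d(l+L)}$ on every path. By \eqref{eq:walk}, at most $ne^{d(l+L)}$ paths of length $l+1$ start at any vertex. Under the growth assumption, the number of paths is bounded by Definition 2.2. A tree vertex has at most $n$ children, so in both cases the truncated tree has $(n/\epsilon)^{O(1)}$ vertices. Its root marginal is a ratio of two partition functions of a tree. Dynamic programming with the original rational weights computes them in polynomial time. \hfill$\Box$

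\section{Conclusion and Further Work}
For two-state systems without hard constraints, with $|J_{ij}|\le J$ and maximum average degree at most $d>2$, an average absolute field of at least $B\ge0$ guarantees strong spatial mixing exactly when $B\ge B^*(d,J)$. The same one-step estimate gives a condition in terms of activities and the connective constant.

Several questions remain. For non-integer $d$ our extremal trees use fields that vary with the depth, so a smaller threshold may hold if $|H_i|\ge B$ is required at every vertex. We have not shown that $\lambda_c(\kappa,J)$ is optimal for non-integer $\kappa$, nor that approximation is hard below $B^*$ for non-integer $d$. At the threshold itself, the decay $t^{-1/2}$ is too slow for the algorithm of Section IV to run in polynomial time.

\section*{Appendix}
\textbf{Proof of Lemma 3.1:} By symmetry let $x\ge0$, and put $b=j-\phi_j(x)\in(0,j]$. From $\tanh x=\tanh(j-b)/\tanh j$ we get
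\[
e^{2x}=\frac{\sinh(2j-b)}{\sinh b}.
\]
Differentiating the logarithm of this identity gives
\[
\phi_j'(x)=\frac{2\sinh b\,\sinh(2j-b)}{\sinh2j}.
\]
Hence $\phi_j'(x)/\Phi_j(x)$ equals
\[
2\sinh^{s/2}(2J)\,\sinh^{1-s/2}(b)\Big(\frac{\sinh(2j-b)}{\sinh2j}\Big)^{1+s/2}.
\]
The last fraction is $\cosh b-\coth(2j)\sinh b$, which increases with $j$ for fixed $b$. At $j=J$ the whole expression is $q(b)$. This proves (i).

For (ii), we compute
\begin{align*}
\chi(b)={}&(1-\tfrac s2)\,b\coth b-(1+\tfrac s2)\,b\coth(2J-b)\\
={}&(1-\tfrac s2)\frac{2b}{e^{2b}-1}\\
&-b\big[(1+\tfrac s2)\coth(2J-b)-(1-\tfrac s2)\big].
\end{align*}
The first term of the last expression is strictly decreasing and less than $1$. The bracket is positive and increasing. So $\chi$ is strictly decreasing and less than $1$. Thus $\log q$ is a concave function of $\log b$, and it lies below its tangent at $\log\hat b$. \hfill$\Box$

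\head{Proof of Lemma 3.2:} By \eqref{eq:der}, the derivative in $x$ of the maximized function is the right side of \eqref{eq:stat} minus the left side. The left side equals $\tanh(x+J)+\tanh(x-J)$. It has positive derivative and runs from $0$ to $2$ on $[0,\infty)$. The right side is nonnegative, is nonincreasing and tends to $s\le1$. So \eqref{eq:stat} has a unique solution, which is the maximizer and is positive exactly when $s>0$. By the implicit function theorem it is smooth in $(s,k)$. This proves (i).

Let $s>0$. The substitution $b=J-\phi(x)$ and the equality case of Lemma 3.1(i) give
\[
g_s(k)-skJ=\max_{0<b\le J}\{\log k+\log q(b)-skb\}.
\]
The maximum is attained at $\hat b<J$. This gives the formula in (ii) and the equation $\chi(\hat b)=sk\hat b=\nu$, so $0<\nu<1$. Since $\chi$ is decreasing, the solution $\hat b$ of this equation decreases as $k$ grows. Hence $\nu=\chi(\hat b)$ increases with $k$, which completes (ii).

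Finally, differentiating at the maximizer gives
\[
g_s'(k)=\frac1k+s\phi(x_s(k))=sJ+\frac{1-\nu_s(k)}k ,
\]
which is positive and decreasing. For $s=0$ we have $g_0(k)=\log(k\tanh J)$. This proves (iii). \hfill$\Box$

\end{document}
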